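# A short proof of the Marčenko–Pastur law for high-frequency data with multiple transactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-frequency records, many transactions can share one time stamp. For such data, Wang, Xia and Zhou (2019) showed that the limiting spectral distribution of a pre-averaged, self-normalized covariance matrix is linked to that of the integrated covariance matrix by the Marčenko–Pastur equation. We give a short proof. When the volatility is frozen at the start of each averaging block, the self-normalized returns are close in mean square to independent Gaussian vectors, and the classical Wishart limit applies. This one comparison covers noiseless, noisy and asynchronous observations. It also removes the restriction on the leverage effect and, for the pre-averaged matrix, the conditions on the number and spacing of transactions.

## 1. Introduction

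Let the latent log prices of $p$ stocks follow

$$d\mathbf X_t=\boldsymbol\mu_t\,dt+\boldsymbol\Theta_t\,d\mathbf W_t,\qquad t\in[0,1],$$

where $\mathbf W$ is a $p$-dimensional standard Brownian motion for a filtration $(\mathcal F_t)$ to which the coefficients are adapted. The object of interest is the spectrum of the integrated covariance matrix

$$\mathrm{ICV}=\int_0^1\boldsymbol\Theta_t\boldsymbol\Theta_t^{\mathrm T}\,dt$$

when $p$ is large. We work in the following class, due to Zheng and Li (2011).

**Definition 1.1.** The process $\mathbf X$ is in class $\mathcal C$ if $\boldsymbol\Theta_t=\gamma_t\boldsymbol\Lambda$, where $\gamma$ is a real càdlàg process, $\boldsymbol\Lambda$ is a $p\times p$ matrix, and $\breve{\boldsymbol\Sigma}:=\boldsymbol\Lambda\boldsymbol\Lambda^{\mathrm T}$ has trace $p$.

Zheng and Li removed the unknown factor $\gamma$ by dividing each return by its length. They proved a Marčenko–Pastur law for the resulting time-variation adjusted (TVA) matrix. Xia and Zheng (2018) added microstructure noise, using the pre-averaging method of Jacod et al. (2009). Wang, Xia and Zhou (2019), henceforth WXZ, allowed several transactions per time stamp. Their main result is the law for the pre-averaged matrix (their Theorem 2.2). They also give an asynchronous version (Theorem 2.3) and a noiseless companion (Theorem 2.1). A journal version is Wang, Hu, Xia and Zhou (2025); our comparisons refer only to the arXiv text.

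The proofs in WXZ control every return uniformly. They bound each noise coordinate from above and the length of each latent return from below. For this they expand the returns over individual transactions. They then invoke estimate (3.34) and the proof of Theorem 2 in Zheng and Li (2011), together with Theorem 2.3 and the proofs of Proposition C.1 and (C.7) in Xia and Zheng (2018).

In this paper, errors are controlled only on average over the returns. This suffices because normalizing a vector $\mathbf w\ne0$ moves it by exactly $\big||\mathbf w|-1\big|$, so no denominator has to be bounded. Freezing $\gamma$ makes the leading term of each return a scalar multiple of a Gaussian vector. The scalar cancels on normalization, however it depends on the past. The only random matrix limit theorem we use is the Gaussian case of Silverstein (1995), and no result from the papers of the preceding paragraphs is assumed.

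The individual devices are known. Freezing the volatility is standard (Jacod and Protter, 2012). The closest use of it that we know is by Liu, Liu, Liu and Zhou (2025). They combine it with a Frobenius-norm perturbation bound and note that it permits general leverage. Their result concerns spot volatility on a shrinking window, without normalization or noise, and holds in probability. Treating normalization as a perturbation is familiar from sample correlation matrices (Jiang, 2004), and it is the intuition given in Section 2.4 of Zheng and Li (2011). Our noise estimate uses classical martingale projections (Hannan, 1973; Wu, 2007). Our contribution is to combine these into one almost sure comparison, Proposition A.1, from which the three theorems follow.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The empirical spectral distribution (ESD) of a symmetric matrix $\mathbf A$ is $F^{\mathbf A}$, and its weak limit is the limiting spectral distribution (LSD). The Stieltjes transform of $F$ is $m_F(z)=\int(x-z)^{-1}dF(x)$, $z\in\mathbb C^+$. Limits are taken as $p\to\infty$, dependence on $p$ is suppressed, and $0/0=0$.

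Section 2 states the results and compares their hypotheses with those of WXZ. Section 3 concludes. The proofs are in Appendices A and B, and Appendix C states the three standard results that they use.

## 2. Main results

The time stamps are $t_k=k/n$, where $n=n(p)$. At stamp $k$, stock $q$ has $L_k^{(q)}\ge1$ transactions, which occur at possibly random times $s_{k,j}^{(q)}\in[t_{k-1},t_k]$. The vector $\overline{\mathbf X}_k$ of averaged latent prices has coordinates

$$\overline X_k^{(q)}=\frac1{L_k^{(q)}}\sum_{j=1}^{L_k^{(q)}}X^{(q)}_{s_{k,j}^{(q)}}.$$

We assume that the following hold almost surely.

- **(A.i)** $\mathbf X$ is in class $\mathcal C$, and there is a constant $C_0$ such that, for all $p$, $q\le p$ and $t\in[0,1)$,
$$|\mu_t^{(q)}|\le C_0,\qquad 1/C_0\le|\gamma_t|\le C_0,\qquad \breve\Sigma_{qq}\le C_0.$$
- **(A.ii)** $\gamma$ converges uniformly to a process $\gamma^*$.
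- **(A.iii)** $\|\breve{\boldsymbol\Sigma}\|/p\to0$, and $F^{\breve{\boldsymbol\Sigma}}$ converges weakly to a probability distribution $\breve H$.

These follow from Assumptions (A.i)–(A.vii) of WXZ. Indeed, their bounds on $\gamma$ and on the individual volatilities bound $\breve\Sigma_{qq}$, and their bound on $\|\mathrm{ICV}\|$ gives $\|\breve{\boldsymbol\Sigma}\|=o(\sqrt p)$.

We may take $\gamma$ adapted and $\boldsymbol\Lambda$ measurable with respect to $\mathcal F_0$. To see this, multiply both by the sign of $\gamma_0$, which is eventually constant in $p$. Then $\gamma_0=\|\boldsymbol\Theta_0\|_F/\sqrt p$, $\boldsymbol\Lambda=\boldsymbol\Theta_0/\gamma_0$ and $\gamma_t=\operatorname{tr}(\boldsymbol\Theta_t\boldsymbol\Lambda^{\mathrm T})/p$.

Since $\mathrm{ICV}=\int_0^1\gamma_t^2dt\cdot\breve{\boldsymbol\Sigma}$, its ESD converges almost surely to

$$H(x)=\breve H(x/\theta),\qquad\theta=\int_0^1(\gamma_t^*)^2dt.\tag{2.1}$$

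### 2.1. The averaged TVA matrix without noise

Put $N=\lfloor n/2\rfloor$, $\Delta\overline{\mathbf X}_{2i}=\overline{\mathbf X}_{2i}-\overline{\mathbf X}_{2i-1}$ and

$$\mathcal A_N=\frac{\sum_{i=1}^N|\Delta\overline{\mathbf X}_{2i}|^2}{p}\cdot\frac pN\sum_{i=1}^N\frac{\Delta\overline{\mathbf X}_{2i}\Delta\overline{\mathbf X}_{2i}^{\mathrm T}}{|\Delta\overline{\mathbf X}_{2i}|^2}.$$

The next three assumptions are used only for this matrix.

- **(A.iv)** $p/N\to\rho\in(0,\infty)$.
- **(A.v)** The stocks have common counts $L_k$ and common transaction times $t_{k-1}+j/(nL_k)$, $1\le j\le L_k$.
- **(A.vi)** The counts are independent of the price processes, and $L_1,\dots,L_n$ are independent. For $r=1,2$, we have $E(L_k^{-r})=f_{r,t_k}$, where the càdlàg functions $f_r$ converge uniformly to $f_r^*$.

**Theorem 2.1.** *Assume (A.i)–(A.vi), and put $\tilde\theta_f=\int_0^1(\frac13+\frac16f_{2,t}^*)(\gamma_t^*)^2dt$. Almost surely, the ESD of $\mathcal A_N$ converges weakly to the distribution $F$ determined by*

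$$m_F(z)=\int\frac{dH(x)}{(\tilde\theta_f/\theta)\,x\,\{1-\rho(1+zm_F(z))\}-z},\qquad z\in\mathbb C^+.$$

**Remark 2.1.** WXZ write the convergence in (A.vi) pointwise, but their proof uses uniform convergence. Pointwise convergence would not determine $\tilde\theta_f$. Take $L_k\equiv1$, let $K\subset[0,1]$ be a compact set of irrationals with positive measure, and let $d_n$ be its distance from the grid $\{t_k\}$. Both $f_2\equiv1$ and $f_{2,t}=1-\frac12(1-\operatorname{dist}(t,K)/d_n)_+$ equal one on the grid, but their pointwise limits differ on $K$.

### 2.2. The pre-averaged matrix with noise and asynchronous trading

Now the $u$th transaction of stock $q$ is observed with an additive error $\varepsilon_u^{(q)}$. Averaging within each stamp gives $\overline{\mathbf Y}_k=\overline{\mathbf X}_k+\overline{\boldsymbol\varepsilon}_k$. For a window length $h$, put $M=\lfloor n/(2h)\rfloor$ and

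$$\Delta\widetilde{\mathbf Y}_{2i}=\frac1h\sum_{j=1}^h\big(\overline{\mathbf Y}_{(2i-1)h+j}-\overline{\mathbf Y}_{(2i-2)h+j}\big),\qquad 1\le i\le M.$$

The pre-averaging averaged TVA matrix is

$$\mathcal B_M=\frac{3\sum_{i=1}^M|\Delta\widetilde{\mathbf Y}_{2i}|^2}{p}\cdot\frac pM\sum_{i=1}^M\frac{\Delta\widetilde{\mathbf Y}_{2i}\Delta\widetilde{\mathbf Y}_{2i}^{\mathrm T}}{|\Delta\widetilde{\mathbf Y}_{2i}|^2}.\tag{2.2}$$

**Definition 2.1.** The $\rho$-mixing coefficient $\rho(r)$ of a stationary sequence $(\varepsilon_u)_{u\in\mathbb Z}$ is the supremum of $|\operatorname{Corr}(U,V)|$ over square-integrable functions $U$ of $(\varepsilon_u)_{u\le0}$ and $V$ of $(\varepsilon_u)_{u\ge r}$.

We assume the following for some $\ell\ge2$.

- **(B.i)** Each sequence $\varepsilon^{(q)}$ is stationary and centered. Uniformly in $p$ and $q$, $\|\varepsilon_0^{(q)}\|_{4\ell}=O(1)$ and $\rho^{(q)}(r)=O(r^{-\ell})$.
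- **(B.ii)** $h=\lfloor\xi n^\beta\rfloor$ with $\xi>0$ and $\frac{\ell+2}{2\ell+2}<\beta<1$, and $p/M\to c\in(0,\infty)$.
- **(B.iii)** For each $q$, the counts $(L_k^{(q)})_k$ are nonrandom or, more generally, independent of $\varepsilon^{(q)}$.

The noise may depend on the prices and may be dependent across stocks.

**Theorem 2.2.** *Assume (A.i)–(A.iii) and (B.i)–(B.iii). Almost surely, the ESD of $\mathrm{ICV}$ converges weakly to $H$ in (2.1), and the ESD of $\mathcal B_M$ converges weakly to the distribution $F$ determined by*

$$m_F(z)=\int\frac{dH(x)}{x\{1-c(1+zm_F(z))\}-z},\qquad z\in\mathbb C^+.\tag{2.3}$$

**Remark 2.2.** This contains Theorems 2.2 and 2.3 of WXZ. The following hypotheses of those theorems are not needed:

- $\gamma$ depends on only $O(p^{\delta_1})$ coordinates of $\mathbf W$, and $\|\mathrm{ICV}\|=O(p^{\delta_2})$, with $\delta_1+\delta_2<1/2$;
- the counts are bounded;
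- the last transactions of successive stamps are almost regularly spaced;
- $\beta>(\ell+3)/(2\ell+2)$.

**Remark 2.3.** Condition (B.iii) is implicit in WXZ, whose proof treats the counts as fixed when averaging the noise. Without some such condition the conclusion fails.

For example, let $\mathbf X=\mathbf W$, assume (A.v), and let all stocks share one noise sequence of independent symmetric signs. Take $L_k=2$ if $h<k\le2h$ and the first noise term of stamp $k$ is $-1$, and take $L_k=1$ otherwise. The stamp averages of the noise are independent and bounded, with mean $1/4$ for $h<k\le2h$ and mean zero otherwise. By Hoeffding's inequality, the noise in each coordinate of the first return tends to $1/4$ almost surely.

If that noise is deleted, the proof in Appendix B applies. Restoring it changes the matrix factor in (2.2) by rank at most two and adds $3/16+o(1)$ to the scalar factor. The LSD therefore has scale $19/16$ instead of $1$.

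## 3. Conclusion

The three limit theorems of WXZ follow from one mean-square approximation of normalized returns by Gaussian vectors. The averaging weights affect only the scalar factor. Under pre-averaging, noise and irregular trading together contribute an error of order $h^{-1/2}$ per coordinate, which is negligible. The argument relies on the convergence of $\gamma$, which WXZ assume. It does not recover Theorem 2 of Zheng and Li (2011), which restricts the leverage but does not require that convergence.

## Appendix A. Proof of Theorem 2.1

Below, $p$ is large and $C$ denotes constants that do not depend on $p$ or on any running index. Both theorems are deduced from Proposition A.1.

Let $\delta=\delta_p>0$ and $m=\lfloor1/\delta\rfloor$ satisfy $p/m\to c\in(0,\infty)$, so that $p\delta\to c$. Put $\tau_i=i\delta$ and $J_i=(\tau_{i-1},\tau_i]$. Define the frozen volatility by $\hat\gamma_t=\gamma_{\tau_{i-1}}$ on $J_i$ for $1\le i\le m$, and $\hat\gamma_t=0$ elsewhere.

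The uniform limit $\gamma^*$ is càdlàg, so it is continuous outside a countable set. By (A.ii), $\hat\gamma_t\to\gamma_t^*$ at each continuity point in $(0,1)$. Bounded convergence gives, almost surely,

$$\int_0^1(\gamma_t-\hat\gamma_t)^2dt\to0,\qquad\delta\sum_{i=1}^m\gamma_{\tau_{i-1}}^2\to\theta.\tag{A.1}$$

For arrays of vectors or scalars, write

$$\mathbf x_i\approx\mathbf x_i'\quad\text{if}\quad\frac1p\sum_{i=1}^m|\mathbf x_i-\mathbf x_i'|^2\to0\ \text{ almost surely.}$$

This is an equivalence relation. It is preserved by addition, by taking norms, and by multiplication by uniformly bounded scalars. Let $F_{c,H}$ denote the distribution determined by (2.3); see Lemma C.1.

**Proposition A.1.** *Assume (A.i)–(A.iii). Let $g=g_p:[0,1]\to[0,1]$ be a nonrandom measurable function with $v_i:=\int_{J_i}g^2dt\ge\delta/6$ for all $i\le m$. If $\mathbf y_i\approx\int_{J_i}g\,d\mathbf X$, then, almost surely, the ESD of*

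$$\frac pm\sum_{i=1}^m\frac{\mathbf y_i\mathbf y_i^{\mathrm T}}{|\mathbf y_i|^2}\tag{A.2}$$

*converges weakly to $F_{c,\breve H}$, and*

$$\frac1p\sum_{i=1}^m|\mathbf y_i|^2-\sum_{i=1}^m\gamma_{\tau_{i-1}}^2v_i\to0.\tag{A.3}$$

*Proof of Proposition A.1.* **Step 1: freezing.** Define

$$\mathbf Z_i=\frac1{\sqrt{v_i}}\int_{J_i}g\,d\mathbf W,\qquad\mathbf z_i=\frac{\boldsymbol\Lambda\mathbf Z_i}{\sqrt p},\qquad a_i=\gamma_{\tau_{i-1}}\sqrt{pv_i}.$$

Each $\mathbf Z_i$ is standard Gaussian, $\mathcal F_{\tau_i}$-measurable and independent of $\mathcal F_{\tau_{i-1}}$. Moreover, $1/C\le|a_i|\le C$, and

$$\int_{J_i}g\,d\mathbf X=a_i\mathbf z_i+\mathbf r_i+\int_{J_i}g\boldsymbol\mu\,dt,\qquad\mathbf r_i:=\int_{J_i}g\,(\gamma-\hat\gamma)\boldsymbol\Lambda\,d\mathbf W.$$

The drift term has squared norm at most $Cp\delta^2\to0$, so it is $\approx0$. We claim that

$$\mathbf r_i\approx0\qquad\text{and}\qquad|\mathbf z_i|\approx1.\tag{A.4}$$

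Set

$$b_i=p\int_{J_i}g^2(\gamma-\hat\gamma)^2dt+E\big[(|\mathbf z_i|-1)^2\,\big|\,\mathcal F_{\tau_{i-1}}\big].$$

Since $(x-1)^2\le(x^2-1)^2$ for $x\ge0$, the last term is at most the conditional variance of the Gaussian quadratic form $|\mathbf z_i|^2$. That variance is $2\operatorname{tr}(\breve{\boldsymbol\Sigma}^2)/p^2\le2\|\breve{\boldsymbol\Sigma}\|/p\le2$. Hence $0\le b_i\le C$, and $p^{-1}\sum_ib_i\to0$ almost surely by (A.1) and (A.iii).

By the Itô isometry and $\operatorname{tr}\breve{\boldsymbol\Sigma}=p$, the variables

$$d_i=|\mathbf r_i|^2+(|\mathbf z_i|-1)^2-b_i$$

are martingale differences for $(\mathcal F_{\tau_i})$. Every coordinate of $\mathbf r_i$ and of $\mathbf z_i$ is a stochastic integral with quadratic variation at most $C/p$. By Lemma C.3(b), its square has $L^4$ norm at most $C/p$. Summing over the $p$ coordinates gives $\|d_i\|_4\le C$, so Lemma C.3(a) yields

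$$E\Big(\frac1p\sum_{i=1}^md_i\Big)^4\le\frac{Cm^2}{p^4}\le\frac C{p^2}.$$

By Markov's inequality and the Borel–Cantelli lemma, $p^{-1}\sum_id_i\to0$ almost surely. Thus $p^{-1}\sum_i(d_i+b_i)\to0$, which is (A.4).

**Step 2: normalizing.** Put $\mathbf w_i=\mathbf y_i/a_i$ and $\mathbf u_i=\mathbf w_i/|\mathbf w_i|$. Step 1 gives $\mathbf w_i\approx\mathbf z_i$, and hence $|\mathbf w_i|\approx1$. Since $|\mathbf u_i-\mathbf w_i|\le\big|1-|\mathbf w_i|\big|$, we obtain

$$\mathbf u_i\approx\mathbf z_i,\qquad|\mathbf y_i|\approx|a_i|.$$

The second relation gives (A.3) by the triangle inequality in $\mathbb R^m$, because $p^{-1}\sum_ia_i^2=\sum_i\gamma_{\tau_{i-1}}^2v_i$ is bounded.

For the spectrum, let

$$\mathbf U=\sqrt{p/m}\,(\mathbf u_1,\dots,\mathbf u_m),\qquad\mathbf V=m^{-1/2}\boldsymbol\Lambda(\mathbf Z_1,\dots,\mathbf Z_m).$$

The matrix (A.2) equals $\mathbf U\mathbf U^{\mathrm T}$, and the first relation says that $p^{-1}\|\mathbf U-\mathbf V\|_F^2\to0$ almost surely. Lemma C.1, applied conditionally on $\mathcal F_0$, shows that $\mathbf V\mathbf V^{\mathrm T}$ almost surely has LSD $F_{c,\breve H}$. By Lemma C.2, so does $\mathbf U\mathbf U^{\mathrm T}$. ∎

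*Proof of Theorem 2.1.* Take $\delta=2/n$, so that $m=N$. Then $\Delta\overline{\mathbf X}_{2i}=\int_{J_i}g\,d\mathbf X$, where $g$ equals $(j-1)/L_{2i-1}$ on the $j$th transaction interval of stamp $2i-1$, and $1-(j-1)/L_{2i}$ on the $j$th transaction interval of stamp $2i$. Summing squares gives

$$\frac{v_i}\delta=\frac13+\frac14\Big(\frac1{L_{2i}}-\frac1{L_{2i-1}}\Big)+\frac1{12}\Big(\frac1{L_{2i}^2}+\frac1{L_{2i-1}^2}\Big).\tag{A.5}$$

Stamp $2i$ alone contributes at least $1/6$ to this quantity.

The counts are independent of the prices, and hence of $\gamma^2$ and $\breve{\boldsymbol\Sigma}$, which are functions of the quadratic variation. By Fubini's theorem, we may apply Proposition A.1 with the counts held fixed.

It remains to find the limit of $\sum_i\gamma_{\tau_{i-1}}^2v_i$. Given the prices, the $v_i$ are independent and lie in $[0,\delta]$. By Lemma C.3(a), the sum $\sum_i\gamma_{\tau_{i-1}}^2(v_i-Ev_i)$ has fourth moment $O(p^{-2})$, so it tends to zero almost surely.

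By (A.5) and (A.vi), the step function equal to $Ev_i/\delta$ on $J_i$ converges to $\frac13+\frac16f_{2,t}^*$ at every $t\in(0,1)$ where $f_1^*$ and $f_2^*$ are continuous. These functions are càdlàg, so bounded convergence gives $\sum_i\gamma_{\tau_{i-1}}^2Ev_i\to\tilde\theta_f$.

The LSD of $\mathcal A_N$ is therefore $F_{\rho,\breve H}(\cdot/\tilde\theta_f)$. By (C.1) and (2.1), this is the stated distribution. ∎

## Appendix B. Proof of Theorem 2.2

Besides Proposition A.1, we need one moment bound for the noise.

**Lemma B.1.** *Under (B.i), for every finitely supported nonrandom sequence $(\alpha_u)$,*

$$\Big\|\sum_u\alpha_u\varepsilon_u^{(q)}\Big\|_\ell\le C\Big(\sum_u\alpha_u^2\Big)^{1/2}.$$

*Proof of Lemma B.1.* Drop the index $q$, and put $\eta_{u,r}=E(\varepsilon_u\mid\varepsilon_j,\ j\le u-r)$ for $r\ge0$. Then $\|\eta_{u,r}\|_{4\ell}\le C$. Also

$$\|\eta_{u,r}\|_2^2=E(\eta_{u,r}\varepsilon_u)\le\rho(r)\|\eta_{u,r}\|_2\|\varepsilon_u\|_2,$$

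so $\|\eta_{u,r}\|_2\le C(1+r)^{-\ell}$. With $\kappa=3/(2\ell-1)$ we have $\frac1\ell=\frac\kappa2+\frac{1-\kappa}{4\ell}$, and Hölder's inequality gives

$$\|\eta_{u,r}\|_\ell\le C(1+r)^{-\kappa\ell}\le C(1+r)^{-3/2}.$$

Hence $\varepsilon_u=\sum_{r\ge0}(\eta_{u,r}-\eta_{u,r+1})$ in $L^\ell$. For fixed $r$, the terms $\eta_{u,r}-\eta_{u,r+1}$ are martingale differences in $u$. Lemma C.3(a) gives

$$\Big\|\sum_u\alpha_u\varepsilon_u\Big\|_\ell\le C\sum_{r\ge0}(1+r)^{-3/2}\Big(\sum_u\alpha_u^2\Big)^{1/2},$$

and the series in $r$ converges. ∎

*Proof of Theorem 2.2.* Take $\delta=2h/n$, so that $m=M$. We compare $\Delta\widetilde{\mathbf Y}_{2i}$ with the latent return computed on the regular grid,

$$\mathbf x_i=\frac1h\sum_{j=1}^h\big(\mathbf X_{t_{(2i-1)h+j}}-\mathbf X_{t_{(2i-2)h+j}}\big)=\int_{J_i}g\,d\mathbf X.$$

On the $2h$ successive stamps of $J_i$, the function $g$ takes the values $0,\frac1h,\dots,\frac{h-1}h,1,\frac{h-1}h,\dots,\frac1h$. Therefore

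$$v_i=\frac\delta3\Big(1+\frac1{2h^2}\Big).\tag{B.1}$$

The error $\mathbf e_i=\Delta\widetilde{\mathbf Y}_{2i}-\mathbf x_i$ has a price part and a noise part. Whatever the counts and transaction times are, (A.i) and Lemma C.3(b) give

$$\big\|\overline X_k^{(q)}-X_{t_k}^{(q)}\big\|_\ell\le2\,\Big\|\sup_{t_{k-1}\le t\le t_k}\big|X_t^{(q)}-X_{t_{k-1}}^{(q)}\big|\Big\|_\ell\le Cn^{-1/2}.$$

The price part of $e_i^{(q)}$ is a sum of $2h$ such differences with weights $\pm1/h$, so its $L^\ell$ norm is at most $Cn^{-1/2}$.

In the noise part, each of the $L_k^{(q)}$ transactions of stamp $k$ has weight $\pm1/(hL_k^{(q)})$. Over the $2h$ stamps, the squared weights sum to at most $2/h$. By (B.iii), we may condition on the counts and apply Lemma B.1. Combining the two parts,

$$\|e_i^{(q)}\|_\ell\le Cn^{-1/2}+Ch^{-1/2}\le Ch^{-1/2}.$$

Both $p$ and $M$ are of order $n^{1-\beta}$. The triangle inequality in $L^{\ell/2}$ now gives

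$$E\Big(\frac1p\sum_{i=1}^M|\mathbf e_i|^2\Big)^{\ell/2}\le C\Big(\frac Mh\Big)^{\ell/2}\le Cp^{-\nu},\qquad\nu=\frac{\ell(2\beta-1)}{2(1-\beta)}.$$

The lower bound on $\beta$ in (B.ii) says exactly that $\nu>1$. By Markov's inequality and the Borel–Cantelli lemma, $\Delta\widetilde{\mathbf Y}_{2i}\approx\mathbf x_i$.

Proposition A.1 shows that the matrix factor in (2.2) has LSD $F_{c,\breve H}$. The scalar factor tends to $\theta$ by (A.3), (B.1) and (A.1). By (C.1), the LSD of $\mathcal B_M$ is almost surely $F_{c,\breve H}(\cdot/\theta)=F_{c,H}$. ∎

## Appendix C. Useful lemmas

**Lemma C.1** (Gaussian case of Silverstein, 1995, Theorem 1.1). *For each $p$, let $\mathbf Z$ be a $p\times m$ matrix of independent standard normal entries, all defined on one probability space, with $p/m\to c\in(0,\infty)$. Let $\boldsymbol\Lambda$ be a nonrandom $p\times p$ matrix such that $F^{\boldsymbol\Lambda\boldsymbol\Lambda^{\mathrm T}}$ converges weakly to a probability distribution $G$. Then the ESD of $m^{-1}\boldsymbol\Lambda\mathbf Z\mathbf Z^{\mathrm T}\boldsymbol\Lambda^{\mathrm T}$ almost surely converges weakly to a probability distribution $F_{c,G}$. Its Stieltjes transform at $z$ is the unique solution of (2.3), with $G$ in place of $H$, in the set $\{w:-(1-c)/z+cw\in\mathbb C^+\}$.*

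The usual statement has $(\boldsymbol\Lambda^{\mathrm T}\boldsymbol\Lambda)^{1/2}$ in place of $\boldsymbol\Lambda$. By polar decomposition, the eigenvalues are the same. Replacing $\boldsymbol\Lambda$ by $\sqrt a\,\boldsymbol\Lambda$ shows that

$$F_{c,G}(\cdot/a)=F_{c,\,G(\cdot/a)},\qquad a>0.\tag{C.1}$$

**Lemma C.2** (Hoffman–Wielandt inequality for singular values; Mirsky, 1960). *For a $p\times m$ matrix $\mathbf U$, let $s_1(\mathbf U)\ge\dots\ge s_p(\mathbf U)$ be the eigenvalues of $(\mathbf U\mathbf U^{\mathrm T})^{1/2}$. For any two such matrices,*

$$\sum_{j=1}^p\big(s_j(\mathbf U)-s_j(\mathbf V)\big)^2\le\|\mathbf U-\mathbf V\|_F^2.$$

*Consequently, if $p^{-1}\|\mathbf U-\mathbf V\|_F^2\to0$ and $\mathbf V\mathbf V^{\mathrm T}$ has an LSD, then $\mathbf U\mathbf U^{\mathrm T}$ has the same LSD.*

For the consequence, test the two empirical distributions of singular values against bounded Lipschitz functions, and then apply the map $s\mapsto s^2$.

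**Lemma C.3** (Burkholder, 1973; Revuz and Yor, 1999, Chapter IV, §4). *For each $r\ge2$ there is a constant $C_r$ with the following properties.*

*(a) Real martingale differences satisfy $\|\sum_id_i\|_r\le C_r(\sum_i\|d_i\|_r^2)^{1/2}$.*

*(b) If a real continuous local martingale $S$ starts at zero and its quadratic variation is at most a constant $v$, then $\|\sup_t|S_t|\|_r\le C_r\sqrt v$.*

Part (a) is Burkholder's square-function inequality followed by the triangle inequality in $L^{r/2}$.
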